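\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Unified Frank--Wolfe Guarantee\\
for Continuous DR-submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pedramfar, Quinn and Aggarwal analyzed a Frank--Wolfe algorithm for continuous
DR-submodular maximization in sixteen settings: four classes of objective and
feasible set, each with an exact or noisy oracle for gradients or values. We
derive their main theorem from a single recurrence, for the same algorithm and
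parameters and with no loss in any term. The proof translates the whole
trajectory by one random vector and applies diminishing returns to the original
objective, so no smoothed optimization problem is needed. It uses three short
lemmas, each proved here by elementary calculus and probability. It also closes
a gap in the original momentum analysis for monotone objectives over general
convex sets.
\end{abstract}

\section{Introduction}

Continuous DR-submodular functions model diminishing returns in problems such as
revenue and influence maximization. Although they need not be concave,
Frank--Wolfe methods maximize them approximately over a convex set $\K$, with a
ratio that depends on monotonicity and on the shape of $\K$. The main theorem of
Pedramfar, Quinn and Aggarwal \cite[Theorem~1]{PQA} gives four such ratios for
one algorithm, with explicit additive errors. It permits noisy oracles, access
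to values alone, and sets $\K$ of any dimension, and all queries are feasible.

The proof in \cite{PQA} treats the four ratios one at a time. Each argument
replaces the objective by a smoothed function, compares the iterates with a
maximizer of that function over a smaller set, and transfers the result back.
This paper gives one direct argument for all four. Table~\ref{tbl:proofs}
compares the two proofs.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tbl:proofs}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & \cite{PQA} & This paper\\
\hline
Frank--Wolfe recurrences derived and solved & 4 & 1\\
Supporting lemmas & 9 & 3\\
Of these, quoted from other papers without proof & 4 & 0\\
Smoothed objective and auxiliary maximizer & used & not used\\
Concentration of measure (through \cite{Shamir}) & used & not used\\
\hline
\end{tabular}
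\end{table}

The \emph{simplifications} come from three observations.
\begin{enumerate}[label=(\roman*)]
\item A gradient estimate built from values is unbiased, along $\K$, for the
gradient at a randomly shifted point. If every iterate and the comparison point
receive the \emph{same} shift, then steps are unchanged, joins and meets are
translated, and the shifted iterates are feasible. We can therefore work with
the objective itself throughout.
\item The four cases differ only in two coefficients of one linear recurrence.
Whenever its solution falls short of the target ratio, the value at the starting
point makes up the difference.
\item The momentum error is noise plus lag. Once we keep the weights produced by
the recurrence, a crude uniform bound on the lag suffices for all four step
sizes.
\end{enumerate}

Our contributions are the following.

\noindent\textbf{1.} We give a self-contained proof of \cite[Theorem~1]{PQA} in
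all sixteen settings, through one inequality that is slightly stronger than the
four original ones.

\noindent\textbf{2.} The proof covers two situations that belong to the original
statement but are missed by its proof: the larger step size used for monotone
objectives over general sets, and ties in the choice of starting point
(Appendix~\ref{apx:comments}).

\paragraph{Related Work:}
The closest unifying analyses are those of Du \cite{Du} and Pedramfar, Nadew,
Quinn and Aggarwal \cite{PNQA}. Du obtains three of the four ratios with exact
gradients, choosing a Lyapunov function for each and then discretizing. Mualem
and Feldman \cite{MF} give a direct proof for non-monotone objectives over
general sets. The offline lemma of \cite{PNQA} covers all four ratios case by
case, for a variant of the algorithm, and that paper takes its smoothing and
shrinking lemmas from \cite{PQA}. The linearization framework of \cite{PA24}
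concerns other algorithms, and \cite{PA26} shows that the ratio $1/2$ is optimal
with polynomially many feasible queries. We know of no earlier simplification of
the full theorem.

Our ingredients have earlier sources. Lemma~\ref{lem:dr} and the comparison with
the join and the meet are standard \cite{FNS,BianA,BianB,HSK,MF}. Momentum in
this setting is due to \cite{MHK}, and was combined with value queries in
\cite{CZHK}. Averaging over a common shift is the usual reason that smoothing
preserves DR-submodularity \cite{CZHK}; we keep the shift in place for the entire
argument. The mean of the gradient estimator is computed as in \cite{FKM}. Its
variance bound is due to Shamir \cite{Shamir}, and we reprove it by the rotation
argument of Maurey and Pisier \cite{Pisier}. Splitting momentum error into noise
and lag appears, for example, in Cutkosky and Mehta \cite{CM}.

\section{Background and Notation}

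Vectors are compared coordinatewise, and $x\vee y$ and $x\wedge y$ are the
coordinatewise maximum (join) and minimum (meet). We write $\|\cdot\|$ for the
Euclidean norm, $\one$ for the all-ones vector, and $\log$ for the natural
logarithm. A continuously differentiable $F:[0,1]^d\to\mathbb{R}$ is
\emph{DR-submodular} if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. It is
\emph{monotone} if $\nabla F\ge0$, and \emph{$L$-smooth} if $\nabla F$ is
$L$-Lipschitz. A set $\K$ containing $0$ is \emph{down-closed} if
$0\le x\le y\in\K$ implies $x\in\K$.

For the feasible set $\K$, let $D$ be its diameter, $\Lz$ the linear space
parallel to its affine hull, $k=\dim\Lz$, and $P$ the orthogonal projection onto
$\Lz$.

\section{Offline Algorithm and Guarantees}

We recall the setting and the algorithm of \cite{PQA}, and then state the
theorem.

\subsection{Problem Setup}

\begin{assumption}\label{asm}
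The function $F:[0,1]^d\to[0,\infty)$ is DR-submodular, $G$-Lipschitz and
$L$-smooth. The set $\K\subseteq[0,1]^d$ is closed and convex, and $k\ge1$. At
points of $\K$ we can call either an unbiased value oracle $\hat F$ with variance
at most $\sigma_0^2$, or an unbiased gradient oracle $\hat G$ with
$\E\|\hat G(z)-\nabla F(z)\|^2\le\sigma_1^2$. Each call uses fresh randomness.
\end{assumption}

Let $z^*$ maximize $F$ over $\K$, and put $F^*=F(z^*)$.

\subsection{The Shrunken Set and the Gradient Estimate}

Fix $c\in\K$ and $r>0$ such that $c+u\in\K$ for all $u\in\Lz$ with $\|u\|\le r$.
Take $\delta=0$ for a gradient oracle and $\delta\in(0,r/2)$ for a value oracle.
Set
\[
\theta=\delta/r,\qquad \K_\delta=(1-\theta)\K+\theta c .
\]
For $\theta>0$ we have $(1-\theta)x+\theta c+u=(1-\theta)x+\theta(c+u/\theta)$, so
convexity gives
\begin{equation}\label{eq:shift}
z+u\in\K\qquad\text{for all } z\in\K_\delta \text{ and } u\in\Lz
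\text{ with }\|u\|\le\delta .
\end{equation}
The gradient estimate at $z\in\K_\delta$ is the average of $B$ independent copies
of $P\hat G(z)$ or, with a value oracle, of
\[
\frac{k}{2\delta}\bigl(\hat F(z+\delta u)-\hat F(z-\delta u)\bigr)u,
\qquad u\text{ uniform on the unit sphere of }\Lz .
\]

\subsection{Generalized DR-Submodular Frank--Wolfe}

Start from any $z_1\in\operatorname{argmin}_{z\in\K_\delta}\|z\|_\infty$, with
$\bar g_0=0$. For $n=1,\dots,N$, draw the gradient estimate $g_n$ at $z_n$ and
set
\begin{equation}\label{eq:alg}
\bar g_n=(1-\rho_n)\bar g_{n-1}+\rho_n g_n,\qquad
v_n\in\operatorname*{argmax}_{v\in\V_n}\ip{\bar g_n}{v},\qquad
z_{n+1}=z_n+\varepsilon v_n .
\end{equation}
Here $\rho_n=1$ for an exact gradient oracle, and $\rho_n=2/(n+3)^{2/3}$
otherwise. The set $\V_n$ and the step size $\varepsilon$ depend on the case:
\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
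Case & Additional hypothesis & $\V_n$ & $\varepsilon$\\
\hline
(A) & $F$ monotone, $0\in\K$ & $\K_\delta-z_1$ & $1/N$\\
(B) & $\K$ down-closed, $0\in\K$ & $\{v\in\K_\delta-z_1: v\le\one-z_n\}$ & $1/N$\\
(C) & $F$ monotone & $\K_\delta-z_n$ & $\log(N)/(2N)$\\
(D) & none & $\K_\delta-z_n$ & $\log(2)/N$\\
\hline
\end{tabular}
\end{center}
This is Algorithm~2 of \cite{PQA}; in (C) and (D), our $v_n$ is their $v_n-z_n$.

Every iterate lies in $\K_\delta$. Indeed, $z_{n+1}$ is a convex combination of
$z_1,z_1+v_1,\dots,z_1+v_n$ in (A) and (B), and of $z_n$ and $z_n+v_n$ in (C) and
(D). Hence $\V_n\subseteq\Lz$ contains $0$ and has diameter at most $D$. In
particular, $\|v_n\|\le D$.

The starting point need not be unique. Put $b=z_1-\theta c$ in (A) and (B), and
$b=0$ otherwise. In (A) and (B), $\theta c$ is the coordinatewise least point of
$\K_\delta$, so $\|z_1\|_\infty\le\theta$. Thus
\begin{equation}\label{eq:b}
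b\ge0\qquad\text{and}\qquad\|b\|\le\theta\sqrt d .
\end{equation}

\subsection{Approximation Guarantees}

Let $Q=0$ for an exact gradient oracle. Otherwise let
\[
Q=\max\{4^{2/3}G^2,\ 6L^2D^2+4\sigma^2\},\qquad
\sigma^2=\begin{cases}
\sigma_1^2/B&\text{gradient oracle},\\
\bigl(CkG^2+k^2\sigma_0^2/(2\delta^2)\bigr)/B&\text{value oracle}.
\end{cases}
\]
This is the quantity $Q$ of \cite{PQA}, where the constant $C$ is left
unspecified. We take $C=5$.

\begin{theorem}[{\cite[Theorem~1]{PQA}}]\label{thm:main}
Under Assumption~\ref{asm}, for all $N\ge4$ and $B\ge1$, the output of
\eqref{eq:alg} obeys the bound for its case:
\begin{align*}
(1-e^{-1})F^*-\E F(z_{N+1})
&\le\frac{3DQ^{1/2}}{N^{1/3}}+\frac{LD^2}{2N}
+\delta G\Bigl(2+\frac{\sqrt d+D}{r}\Bigr),\tag{A}\\
e^{-1}F^*-\E F(z_{N+1})
&\le\frac{3DQ^{1/2}}{N^{1/3}}+\frac{LD^2}{2N}
+\delta G\Bigl(2+\frac{\sqrt d+2D}{r}\Bigr),\tag{B}\\
\tfrac12F^*-\E F(z_{N+1})
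&\le\frac{3DQ^{1/2}\log N}{2N^{1/3}}+\frac{4DG+LD^2\log^2N}{8N}
+\delta G\Bigl(2+\frac Dr\Bigr),\tag{C}\\
\tfrac{1-\|z_1\|_\infty}{4}F^*-\E F(z_{N+1})
&\le\frac{3DQ^{1/2}}{N^{1/3}}+\frac{DG+2LD^2}{4N}
+\delta G\Bigl(2+\frac Dr\Bigr).\tag{D}
\end{align*}
\end{theorem}

Write $\alpha$ for the coefficient of $F^*$ on the left. Let $\lambda=1$ in (A)
and (B), and $\lambda=2$ in (C) and (D). We prove the single bound
\begin{equation}\label{eq:master}
\alpha F^*-\E F(z_{N+1})\le 2\varepsilon N^{2/3}DQ^{1/2}
+\frac{\varepsilon LD^2}{2\lambda}+G\bigl(2\delta+\theta D+\|b\|\bigr)+\tau DG,
\end{equation}
where $\tau=0,\ \theta/e,\ 1/(2N),\ 1/(16N^2)$ in (A), (B), (C), (D)
respectively. Theorem~\ref{thm:main} follows term by term on substituting
$\varepsilon$, $\theta=\delta/r$ and \eqref{eq:b}, and using $\log N\ge1$ in (C).
Appendices~\ref{apx:dr}--\ref{apx:momentum} prove the three lemmas, and
Appendix~\ref{apx:main} proves \eqref{eq:master}.

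The oracle complexities of \cite{PQA} follow by the same choice of parameters as
there. For additive error $\epsilon$, exact gradients need
$N=\tilde O(1/\epsilon)$ calls. For the other oracles take
$N=\tilde\Theta(1/\epsilon^3)$, and $\delta=\Theta(\epsilon)$ for value oracles.
Then $Q$ stays bounded with $B=1$, except for noisy values, where we take
$B=\Theta(1/\epsilon^2)$. This gives $\tilde O(1/\epsilon^3)$ and
$\tilde O(1/\epsilon^5)$ calls respectively, with logarithms only in case (C).

\section{Conclusion}

The sixteen guarantees of \cite{PQA} are instances of one recurrence along a
randomly translated trajectory. The problem class determines its two
coefficients, and the oracle determines its error term.

\textbf{Limitations:} We simplify the analysis of an existing algorithm. The
approximation ratios and the polynomial rates are unchanged.

\begin{thebibliography}{99}\small
\bibitem{BianB} A.~Bian, K.~Levy, A.~Krause, J.~Buhmann. Continuous
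DR-submodular maximization: structure and algorithms. NeurIPS, 2017.
\bibitem{BianA} A.~Bian, B.~Mirzasoleiman, J.~Buhmann, A.~Krause. Guaranteed
non-convex optimization: submodular maximization over continuous domains.
AISTATS, 2017.
\bibitem{CHHK} L.~Chen, C.~Harshaw, H.~Hassani, A.~Karbasi. Projection-free
online optimization with stochastic gradient: from convexity to submodularity.
ICML, 2018.
\bibitem{CZHK} L.~Chen, M.~Zhang, H.~Hassani, A.~Karbasi. Black box submodular
maximization: discrete and continuous settings. AISTATS, 2020.
\bibitem{CM} A.~Cutkosky, H.~Mehta. Momentum improves normalized SGD. ICML, 2020.
\bibitem{Du} D.~Du. Lyapunov function approach for approximation algorithm design
and analysis: with applications in submodular maximization. arXiv:2205.12442.
\bibitem{FNS} M.~Feldman, J.~Naor, R.~Schwartz. A unified continuous greedy
algorithm for submodular maximization. FOCS, 2011.
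\bibitem{FKM} A.~Flaxman, A.~Kalai, H.~B.~McMahan. Online convex optimization in
the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{HSK} H.~Hassani, M.~Soltanolkotabi, A.~Karbasi. Gradient methods for
submodular maximization. NeurIPS, 2017.
\bibitem{MHK} A.~Mokhtari, H.~Hassani, A.~Karbasi. Stochastic conditional
gradient methods: from convex minimization to submodular maximization.
JMLR 21, 2020.
\bibitem{MF} L.~Mualem, M.~Feldman. Resolving the approximability of offline and
online non-monotone DR-submodular maximization over general convex sets.
AISTATS, 2023.
\bibitem{PA24} M.~Pedramfar, V.~Aggarwal. From linear to linearizable online
optimization: random actions, adaptive adversaries, and feedback models.
arXiv:2405.00065.
\bibitem{PA26} M.~Pedramfar, V.~Aggarwal. The origin matters: optimal
approximation for monotone submodular maximization with feasible queries.
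arXiv:2612.41940.
\bibitem{PNQA} M.~Pedramfar, Y.~Nadew, C.~Quinn, V.~Aggarwal. Unified
projection-free algorithms for adversarial DR-submodular optimization.
ICLR, 2024.
\bibitem{PQA} M.~Pedramfar, C.~Quinn, V.~Aggarwal. A unified approach for
maximizing continuous DR-submodular functions. NeurIPS, 2023. Numbering follows
arXiv:2305.16671.
\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach
spaces. Lecture Notes in Mathematics 1206, Springer, 1986.
\bibitem{Shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex
optimization with two-point feedback. JMLR 18, 2017.
\end{thebibliography}

\appendix

\section{Comments on the original proof}\label{apx:comments}

Nothing below depends on these comments.

\paragraph{Momentum in case (C).}
Lemma~9 of \cite{PQA} applies a result of \cite{CHHK} under the hypothesis that
consecutive gradients differ by at most $2LD/(n+3)$. Smoothness supplies the
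bound $\varepsilon LD$, which in case (C) exceeds $2LD/(N+3)$ once $\log N\ge4$.
Our Lemma~\ref{lem:momentum} needs no relation between $\varepsilon$ and $n$.

\paragraph{The starting point.}
Lemma~6 of \cite{PQA} treats $\theta c$ as the only minimizer of
$\|\cdot\|_\infty$ on $\K_\delta$ when $0\in\K$. For $\K=[0,1]^2$ and
$c=(\frac12,\frac14)$, the point $\theta(\frac12,\frac12)$ is another. The vector
$b$ accounts for such choices. For $z_1=\theta c$, inequality \eqref{eq:master}
removes the $\sqrt d$ terms from Theorem~\ref{thm:main}.

\section{Diminishing returns}\label{apx:dr}

\begin{lemma}\label{lem:dr}
Let $x,y\in[0,1]^d$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $x\le y$ or $y\le x$, then $\ip{\nabla F(x)}{y-x}\ge F(y)-F(x)$.
\item $F(x\vee y)\ge(1-\|x\|_\infty)F(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\ge0$, the derivative $\ip{\nabla F(x+tv)}{v}$ is non-increasing in $t$. So
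$F$ is concave on every segment with comparable endpoints, which gives (i). For
(ii), we may assume $m=\|x\|_\infty>0$. Since $0\le x\vee y-y\le m(\one-y)$, we
can write $x\vee y=(1-m)y+mw$ with $y\le w\le\one$. Now use concavity on $[y,w]$
and $F(w)\ge0$.
\end{proof}

\section{The gradient estimate}\label{apx:estimate}

From now on, $\xi$ is one random vector, uniform in the ball of radius $\delta$
in $\Lz$ and independent of the run of the algorithm. Thus $\xi=0$ for gradient
oracles. Write $\E_\xi$ for the average over $\xi$ alone, and put
\[
a_n=\E_\xi\,P\nabla F(z_n+\xi).
\]

\begin{lemma}\label{lem:estimate}
Conditionally on the first $n-1$ rounds, $\E g_n=a_n$ and
$\E\|g_n-a_n\|^2\le\sigma^2$.
\end{lemma}

\begin{proof}
Averaging divides the variance by $B$, so take $B=1$. For a gradient oracle the
claim holds because $P$ is a linear contraction. For a value oracle, let
$\Delta=F(z_n+\delta u)-F(z_n-\delta u)$. Given $u$, the two oracle errors are
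independent and centered. They do not affect the mean of $g_n$, and they add at
most $k^2\sigma_0^2/(2\delta^2)$ to its second moment. By the symmetry
$u\mapsto-u$ and the divergence theorem in $\Lz$,
\[
\E g_n=\frac k\delta\,\E\bigl[F(z_n+\delta u)u\bigr]=a_n .
\]
It remains to show $\frac{k^2}{4\delta^2}\E\Delta^2\le5kG^2$. For $k=1$ this
follows from $|\Delta|\le2\delta G$. For $k\ge2$, extend $u$ to a uniformly random
orthonormal pair $(u,u')$ in $\Lz$, and join $u$ to $-u$ by the half-circle
$\gamma(t)=u\cos t+u'\sin t$. Each pair $(\gamma(t),\gamma'(t))$ is again a
uniformly random orthonormal pair. So, given $\gamma(t)$, the vector $\gamma'(t)$
is a uniform unit vector in a space of dimension $k-1$. By Cauchy--Schwarz and
$\|\nabla F\|\le G$,
\[
\E\Delta^2\le\pi\delta^2\int_0^\pi
\E\ip{\nabla F(z_n+\delta\gamma(t))}{\gamma'(t)}^2\,dt
\le\frac{\pi^2\delta^2G^2}{k-1}\le\frac{20\,\delta^2G^2}{k}.\qedhere
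\]
\end{proof}

\section{The momentum error}\label{apx:momentum}

\begin{lemma}\label{lem:momentum}
Let $e_n=\E\|\bar g_n-a_n\|$. If $0\le w_n\le\varepsilon$ and
$\sum_{n=1}^Nw_n\le1$, then
$\sum_{n=1}^Nw_ne_n\le2\varepsilon N^{2/3}Q^{1/2}$.
\end{lemma}

\begin{proof}
For exact gradients $e_n=0$. Otherwise, put $\bar a_0=a_0=a_1$ and
$\bar a_n=(1-\rho_n)\bar a_{n-1}+\rho_na_n$, and let $\rho_0=2/3^{2/3}$.

\emph{Noise.} We claim that $M_n=\E\|\bar g_n-\bar a_n\|^2\le Q\rho_n/2$. This
holds for $n=0$, since $M_0\le G^2\le Q/4^{2/3}$. From
$1/\rho_n-1/\rho_{n-1}\le1$ we get $(1-\rho_n)\rho_{n-1}\le\rho_n$. So
Lemma~\ref{lem:estimate} and induction give
\[
M_n\le(1-\rho_n)^2M_{n-1}+\rho_n^2\sigma^2
\le\tfrac Q2\bigl((1-\rho_n)\rho_n+\rho_n^2\bigr)=\tfrac Q2\rho_n .
\]

\emph{Lag.} By smoothness, $\|a_n-a_{n-1}\|\le\varepsilon LD$. Since
$\bar a_n-a_n=(1-\rho_n)(\bar a_{n-1}-a_n)$ and $\rho_n\ge\rho_N$, the distances
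$\ell_n=\|\bar a_n-a_n\|$ satisfy $\ell_0=0$ and
$\ell_n\le(1-\rho_N)\ell_{n-1}+\varepsilon LD$. Hence
$\ell_n\le\varepsilon LD/\rho_N\le\frac12\varepsilon N^{2/3}Q^{1/2}$, using
$N+3\le2N$ and $6L^2D^2\le Q$.

Together, $e_n\le Q^{1/2}\bigl(n^{-1/3}+\frac12\varepsilon N^{2/3}\bigr)$. For the
first term use $w_n\le\varepsilon$ and $\sum_{n\le N}n^{-1/3}\le\frac32N^{2/3}$.
For the second use $\sum_nw_n\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{proof}
We prove \eqref{eq:master} by following the translated iterates $x_n=z_n+\xi$.
Let $y=(1-\theta)z^*+\theta c\in\K_\delta$. By \eqref{eq:shift}, both $x_n$ and
$y+\xi$ lie in $\K$. Put $\kappa=1-\|z_1\|_\infty$ and
\[
\beta_n=\begin{cases}1&\text{in (A), (C)},\\
\kappa(1-\varepsilon)^{n-1}&\text{in (B), (D)},\end{cases}
\qquad\quad \eta=G(\delta+\theta D+\|b\|).
\]
Then $F(z_n\vee z^*)\ge\beta_nF^*$. In (A) and (C) this is monotonicity. In (B)
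and (D) it is Lemma~\ref{lem:dr}(ii), because $v_n\le\one-z_n$ gives
$\one-z_{n+1}\ge(1-\varepsilon)(\one-z_n)$.

\medskip\noindent\textbf{Step 1: a comparison direction.}
Fix $n$, and split $y-z_n=v^++v^-$, where $v^+=z_n\vee y-z_n\ge0$ and
$v^-=z_n\wedge y-z_n\le0$. The points $x_n+v^\pm$ are the join and meet of $x_n$
and $y+\xi$, so they lie in $[0,1]^d$. The join, $(z_n\vee y)+\xi$, is within
distance $\theta D+\delta$ of $z_n\vee z^*$. Thus Lemma~\ref{lem:dr}(i) and
$F\ge0$ give
\begin{equation}\label{eq:pm}
\ip{\nabla F(x_n)}{v^+}\ge\beta_nF^*-F(x_n)-G(\delta+\theta D),\qquad
\ip{\nabla F(x_n)}{v^-}\ge-F(x_n).
\end{equation}
Also $0\le v^+\le y-\theta c=(1-\theta)z^*$, since $z_n,y\ge\theta c$. We choose
$v^*\in\V_n$, not depending on $\xi$, as follows.
\begin{itemize}[itemsep=1pt]
\item In (A), take $v^*=y-z_1$. Then $v^*\ge v^+-b$, and $\nabla F\ge0$.
\item In (B), take $v^*=v^+-b=(\theta c+v^+)-z_1$. It lies in $\V_n$, because
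$\theta c+v^+\in\K_\delta$ by down-closedness and $v^*\le v^+\le\one-z_n$.
\item In (C) and (D), take $v^*=y-z_n=v^++v^-$.
\end{itemize}
In every case, \eqref{eq:pm} and $\|\nabla F\|\le G$ yield
\begin{equation}\label{eq:dir}
\ip{\nabla F(x_n)}{v^*}\ge\beta_nF^*-\lambda F(x_n)-\eta .
\end{equation}

\medskip\noindent\textbf{Step 2: the recurrence.}
The vector $v_n-v^*$ lies in $\Lz$, has norm at most $D$, and does not depend on
$\xi$. As $v_n$ maximizes $\ip{\bar g_n}{\cdot}$ over $\V_n$,
\[
\E_\xi\ip{\nabla F(x_n)}{v_n-v^*}=\ip{a_n}{v_n-v^*}
\ge\ip{a_n-\bar g_n}{v_n-v^*}\ge-D\|\bar g_n-a_n\| .
\]
Since $x_{n+1}=x_n+\varepsilon v_n$, smoothness gives
$F(x_{n+1})\ge F(x_n)+\varepsilon\ip{\nabla F(x_n)}{v_n}-\varepsilon^2LD^2/2$.
Combining these two inequalities with \eqref{eq:dir},
\[
\E F(x_{n+1})\ge(1-\lambda\varepsilon)\,\E F(x_n)
+\varepsilon\bigl(\beta_nF^*-De_n-\eta-\varepsilon LD^2/2\bigr).
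\]
We have $\lambda\varepsilon<1$. Put
\[
p=(1-\lambda\varepsilon)^N,\qquad
w_n=\varepsilon(1-\lambda\varepsilon)^{N-n},\qquad
s=\sum_{n=1}^Nw_n\beta_n ,
\]
so that $0\le w_n\le\varepsilon$ and $\sum_nw_n=(1-p)/\lambda$. Unroll the
recurrence, apply Lemma~\ref{lem:momentum}, and use
$F(z_{N+1})\ge F(x_{N+1})-\delta G$:
\begin{equation}\label{eq:unrolled}
\E F(z_{N+1})\ge p\,\E F(x_1)+sF^*-2\varepsilon N^{2/3}DQ^{1/2}
-\frac{\varepsilon LD^2}{2\lambda}-\eta-\delta G .
\end{equation}

\medskip\noindent\textbf{Step 3: the ratios.}
Since $x_1\in\K$, we have $F(x_1)\ge\max\{0,F^*-DG\}$. If the shortfall
$t=\max\{\alpha-s,0\}$ is at most $p$, then
\[
p\,\E F(x_1)+sF^*\ge t(F^*-DG)+sF^*\ge\alpha F^*-tDG .
\]
So \eqref{eq:master} follows from \eqref{eq:unrolled} once we check that
$\alpha-s\le\min\{p,\tau\}$. In each case $s$ is a geometric sum.
\begin{enumerate}[label=(\Alph*),itemsep=2pt]
\item $s=1-(1-1/N)^N\ge1-1/e=\alpha$.
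\item Here $\kappa\ge1-\theta$ and $(1-1/N)^{N-1}\ge1/e$. So
$s=\kappa(1-1/N)^{N-1}\ge\alpha-\theta/e$, and $p\ge(1-1/N)/e\ge\theta/e$.
\item $s=(1-p)/2$, so $\alpha-s=p/2$, and $p\le e^{-2N\varepsilon}=1/N$.
\item $s=\kappa(q-p)$, where $q=(1-\varepsilon)^N$. As $e^{-N\varepsilon}=1/2$, we
have
$0\le\frac12-q\le N(e^{-\varepsilon}-1+\varepsilon)\le N\varepsilon^2/2\le1/(4N)$.
Thus $q\ge1/4$, so $\alpha-s=\kappa(\frac14-q+p)\le p$. Also $p\le q^2$, so
$\alpha-s\le(\frac12-q)^2\le1/(16N^2)$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
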